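# Conditional Normal Tails of Quadratic Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robins, Li, Tchetgen Tchetgen and van der Vaart showed that a quadratic $U$-statistic whose kernel concentrates near the diagonal is asymptotically normal given a suitable binning of the observations. We prove a finite-sample theorem of Cramér type for the conditional law. It bounds the relative error of the normal tail, needs no concentration of the kernel, and allows conditioning on an arbitrary function of each covariate. For the usual kernels of dimension $k\ge n$ the error at $u$ standard deviations is $O(u^3\sqrt k/n+u\rho)$, where $\rho^2$ is the fraction of the variance explained by the conditioning. Neither of the two resulting restrictions on $u$ can be relaxed. The earlier limit theorem follows under weaker hypotheses, with a necessary and sufficient condition on the conditioning.

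## 1. Introduction

Consider a random sample $Z_r=(X_r,Y_r)$, $r=1,\dots,n$, in which $X_r$ has law $G$ on a measurable space $\mathcal X$ and $Y_r$ is real. A symmetric measurable kernel $K_n$ on $\mathcal X\times\mathcal X$ defines the statistic
$$
U_n=\frac1{n(n-1)}\sum_{r\ne s}h_n(Z_r,Z_s),\qquad h_n(Z_r,Z_s)=K_n(X_r,X_s)Y_rY_s. \tag{1}
$$
Its effective dimension is $k_n=Eh_n^2(Z_1,Z_2)$, assumed finite. Such statistics estimate quadratic functionals, and at low smoothness the optimal $k_n$ is much larger than $n$. Robins, Li, Tchetgen Tchetgen and van der Vaart [1, Theorem 2.1] proved that $U_n$ is then asymptotically normal, even conditionally on the bins of a partition of $\mathcal X$ in which the $X_r$ fall. Their theorem requires $K_n^2$ to concentrate on pairs in the same bin, admits only $O(n)$ bins, and gives no rate.

A limit theorem justifies confidence limits at a fixed level. Simultaneous inference uses levels that tend to zero, and then the relative error of the tail probability is what counts. We bound this error for the conditional law of $U_n$ given arbitrary labels of the $X_r$. The bound depends on four norms of the kernel and on the fraction $\rho_n^2$ of the variance that the labels explain. For the kernels used in estimation, the conditional tail is normal up to $u$ standard deviations if
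$$
u\ll (n^2/k_n)^{1/6}\qquad\text{and}\qquad u\rho_n\to0 .
$$
Given the first condition, the second is necessary. The first is necessary as soon as the third moment has its natural size. A truncation argument then yields the theorem of [1] under weaker assumptions, for every partition into $o(k_n)$ bins.

Unconditional normal limits for kernels that vary with $n$ go back to [2, 3, 4], among others. Döbler and Peccati [5] bounded the Wasserstein distance, and Döbler, Kasprzak and Peccati [6] proved a functional limit theorem for statistics of the class in [1]. These results concern absolute errors. The inequality of Giné, Latała and Zinn [7] uses three of our four norms and gives upper tail bounds, up to a constant in the exponent.

Relative errors are known under special structure, and without conditioning. Mirakhmedov [8] treats sums over multinomial cells, such as the chi-square statistic. Saulis and Statulevičius [9] and Fang and Koike [10] treat quadratic forms with a nonrandom matrix; Corollary 3.1 sharpens the result of [10]. Schulte and Thäle [11] treat Poisson $U$-statistics, assuming a bound $\alpha^{m-2}$ on every connected diagram integral with $m$ factors. For order two their relative error is $O(u^3\alpha^{1/3})$.

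Our proof starts from the exchangeable pair argument of Shao and Zhang [12] and Zhang [13], with a summation device from [14]. That argument needs the moment generating function of the standardized statistic to be of Gaussian size, which fails here. For the Haar kernel, the event that all observations share a cell already makes this function tend to infinity at every positive argument. We therefore replace the exponential by a Taylor polynomial and control the resulting expectations through joint cumulants of all orders. The cumulants are sums of graph integrals, which we bound by ordering the graph, an idea adapted from Mingo and Speicher [15].

Section 2 contains the main theorem and its converses. Section 3 gives statistical applications, and Section 4 verifies the conditions for specific kernels. The main theorem is proved in Section 5, the other theorems in Section 6, and the proposition of Section 4 in an appendix.

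We write $a\lesssim b$ for an inequality up to a constant, $a\asymp b$ if also $b\lesssim a$, and $a_n\ll b_n$ if $a_n/b_n\to0$. For a kernel $K$ on a measure space, $\|K\|$ is the norm of the associated operator on $L_2$, $\|K\|_2$ is the $L_2$-norm on the product space, $\|K\|_\infty=\sup|K|$, and $\|K\|_{2,\infty}=\sup_x\|K(x,\cdot)\|_2$. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$.

## 2. Main result

Set $\mu(x)=E(Y_1\mid X_1=x)$ and $\mu_q(x)=E(|Y_1|^q\mid X_1=x)$. The law of $Z_1$ may depend on $n$. We condition on the vector of labels
$$
I_n=\bigl(\iota_n(X_1),\dots,\iota_n(X_n)\bigr).
$$
Here $\iota_n$ is any measurable map such that $X_1$ has a regular conditional distribution given $\iota_n(X_1)$. Examples are a constant, the index of a bin, and the identity.

We consider two standardizations,
$$
W_n=\frac{U_n-EU_n}{\sigma_n}\qquad\text{and}\qquad W_n=\frac{U_n-E(U_n\mid I_n)}{\sigma_n}.
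$$
In each case $\sigma_n>0$ is the unconditional standard deviation of the numerator. The first is meant unless stated otherwise.

We assume Cramér's condition on the responses, and that the variance is not reduced by cancellation: for constants $b$ and $\Lambda$,
$$
\mu_q\le q!\,b^q,\qquad q=1,2,\dots, \tag{2}
$$
$$
\|K_n\|_2^2+n\|K_n\mu\|_2^2\le\Lambda n^2\sigma_n^2 . \tag{3}
$$
With $Y_r=1$, both hold with $b=\Lambda=1$ for every degenerate kernel. The error is governed by
$$
\delta_n=\frac{\|K_n\|_\infty+\sqrt n\,\|K_n\|_{2,\infty}+n\|K_n\|+n\|K_n\mu\|_\infty}{n^2\sigma_n},
\qquad \rho_n^2=\operatorname{var}E(W_n\mid I_n). \tag{4}
$$
Under the second standardization $\rho_n=0$. For $u\ge1$ define the largest relative error in the two conditional tails by
$$
\mathcal E_n(u)=\max_{\pm}\ \sup_{y\le u}\Bigl|\frac{P(\pm W_n>y\mid I_n)}{\bar\Phi(y)}-1\Bigr| .
$$

**Theorem 2.1.** *Let $n\ge2$, use either standardization, and assume (2) and (3). There are constants $c\in(0,1]$ and $C$, depending only on $b$ and $\Lambda$, such that*
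$$
E\,\mathcal E_n(u)\le C\,(u^3\delta_n+u\rho_n)
$$
*for every $u\ge1$ with $u^3\delta_n\le c$ and $u\rho_n\le1$.*

Up to constants, $\mathcal E_n(1)$ is the Kolmogorov distance between the conditional law and the normal law. Thus $u=1$ gives a conditional Berry–Esseen bound. The next two theorems show that both terms are needed.

**Theorem 2.2.** *Assume (2) and (3) with fixed constants, and let $u_n\ge 1$ satisfy $u_n^3\delta_n\to0$. Then $\mathcal E_n(u_n)\to0$ in probability if and only if $u_n\rho_n\to0$.*

**Theorem 2.3.** *Assume (2) and (3). There are positive constants $c'$ and $C'$, depending only on $b$ and $\Lambda$, such that for $u\ge1$ with $u^3\delta_n\le c'$,*
$$
E\,\mathcal E_n(u)\ \ge\ \sup_{0\le y\le u}\Bigl|\frac{P(W_n>y)}{\bar\Phi(y)}-1\Bigr|\ \ge\ c'u^3|EW_n^3|-C'u\delta_n .
$$

Suppose that $\delta_n\to0$ and $|EW_n^3|\gtrsim\delta_n$, as happens for many kernels (see Section 4). Since $\mathcal E_n$ is nondecreasing, the three theorems combine to give
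$$
E\,\mathcal E_n(u_n)\to0\quad\Longleftrightarrow\quad u_n^3\delta_n+u_n\rho_n\to0. \tag{5}
$$

To bound $\rho_n$, recall Hoeffding's variance formula. Let $U(h)$ be the $U$-statistic with kernel $h$, and let $h^\circ$ be $h$ centred in both arguments. Then
$$
\operatorname{var}U(h)=\frac4n\operatorname{var}\,(h1)(Z_1)+\frac{2\|h^\circ\|_2^2}{n(n-1)},
\qquad \|h\|_2^2-2\|h\|^2\le\|h^\circ\|_2^2\le\|h\|_2^2 , \tag{6}
$$
and $\operatorname{var}(h1)(Z_1)\le\|h\|^2$. The conditional Cauchy–Schwarz inequality gives $\|h_n\|\le\|\mu_2\|_\infty\|K_n\|$.

**Lemma 2.1.** *If $\iota_n$ takes at most $M_n$ values, then*
$$
n^2\sigma_n^2\rho_n^2\le4\|\mu_2\|_\infty^2\|K_n\|^2(n+M_n).
$$
*For arbitrary $\iota_n$,*
$$
n^2\sigma_n^2\rho_n^2\le4\|\mu\|_\infty^4\bigl(n\|K_n\|^2+\|K_n\|_2^2\bigr).
$$

*Proof.* Let $\Pi$ be conditional expectation given the label. Then $E(U_n\mid I_n)=U(\Pi h_n\Pi)$. This kernel has rank at most $M_n$, so $\|\Pi h_n\Pi\|_2^2\le M_n\|h_n\|^2$, and (6) gives the first bound. For the second, apply (6) to $E(U_n\mid X_1,\dots,X_n)$, whose variance is at least that of $E(U_n\mid I_n)$. ∎

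For convergence in distribution alone, second moments suffice. Let $H_n=h_n(Z_1,Z_2)$ and $R_n=E(H_n^2\mid Z_1)$, and consider the Lindeberg condition
$$
EH_n^21\{H_n^2>\varepsilon n^2k_n\}+ER_n1\{R_n>\varepsilon nk_n\}\ll k_n\qquad\text{for every }\varepsilon>0. \tag{7}
$$

**Theorem 2.4.** *Assume that $\|\mu_2\|_\infty$ and $\|K_n\|$ are bounded and that $k_n/n\to\infty$. Then $\operatorname{var}U_n\sim2k_n/n^2$, and the following hold.*

*(i) Under (7), the bounded Lipschitz distance between the law of $W_n$ given $I_n$ and the standard normal law tends to zero in probability if and only if $\rho_n\to0$. This is the case whenever $\iota_n$ takes $o(k_n)$ values.*

*(ii) The hypotheses of [1, Theorem 2.1] imply (7), and imply that the number of bins is $o(k_n)$.*

Thus Theorem 2.4 contains the theorem of [1]. Truncation conditions like (7) are familiar from the unconditional theory [3, 4]. The point here is that no relation between the kernel and the labels is needed beyond $\rho_n\to0$.

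## 3. Statistical applications

### 3.1. The integrated square of a density

Let $Y_r=1$, and let $X_1$ have a density on $[0,1]$ that is bounded above and below. With a wavelet kernel, $U_n$ estimates the integral of the squared density. At smoothness $0<\beta\le1/4$ the optimal dimension is $k_n\asymp n^{2/(1+4\beta)}$; see [1, Section 3.1]. Proposition 4.1 and Lemma 2.1 give, for any $M_n$ bins,
$$
\delta_n\lesssim \sqrt{k_n}/n\asymp n^{-4\beta/(1+4\beta)},\qquad \rho_n^2\lesssim (n+M_n)/k_n .
$$
Let $\alpha_n\le1/2$. The interval $U_n\pm\sigma_n\bar\Phi^{-1}(\alpha_n/2)$ then misses $EU_n$ with probability $\alpha_n(1+o(1))$, provided that
$$
\log(1/\alpha_n)\ll(n^2/k_n)^{1/3}.
$$
This includes the boundary case $k_n\asymp n$, which [1] leaves aside. The same holds conditionally on the bins, in probability, if also $\log(1/\alpha_n)\ll k_n/(n+M_n)$.

For an exact answer, take the uniform density and the Haar kernel with $k_n$ cells, where $n\ll k_n\ll n^2$. Take $M_n\ge2$ equal bins that are unions of cells. Then (6) gives $\rho_n^2=(M_n-1)/(k_n-1)$. By (5) and Proposition 4.1,
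$$
E\,\mathcal E_n(u_n)\to0\quad\Longleftrightarrow\quad u_n\ll\min\bigl\{(n^2/k_n)^{1/6},\ (k_n/M_n)^{1/2}\bigr\}.
$$
The same example shows that $o(k_n)$ in Theorem 2.4(i) cannot be enlarged.

### 3.2. The integrated square of a regression function

The quadratic term of the estimator in [1, Section 3.2] has the form (1), with residuals $Y_r-\hat\theta(X_r)$ as responses. Here $\hat\theta$ estimates the regression function $\theta$ from an independent sample, which we hold fixed. Thus $\mu=\theta-\hat\theta$.

Suppose that the errors satisfy (2) and have conditional variance bounded below, that $\|\hat\theta-\theta\|_\infty\le1$, and that the kernel is as in Proposition 4.1. Lemma 2.1 then gives $\rho_n\lesssim\|\hat\theta-\theta\|_\infty^2$, even for $I_n=(X_1,\dots,X_n)$. The quadratic term therefore has normal tails given the entire design. In the range of Theorem 2.1 the expected relative error is
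$$
O\bigl(u^3\sqrt{k_n}/n+u\|\hat\theta-\theta\|_\infty^2\bigr).
$$

### 3.3. Fixed design

The proof of Theorem 2.1 does not use that the observations are identically distributed, and so it also gives the following.

**Corollary 3.1.** *Let $Y_1,\dots,Y_n$ be independent with mean zero, variance one and $E|Y_r|^q\le q!\,b^q$ for all $q\in\mathbb N$. Let $A$ be a symmetric matrix with zero diagonal and $2\sum a_{rs}^2=1$. There are $c,C>0$, depending only on $b$, such that*
$$
\sup_{y\le u}\Bigl|\frac{P(Y^TAY>y)}{\bar\Phi(y)}-1\Bigr|\le Cu^3\|A\|\qquad\text{if } u\ge1,\ u^3\|A\|\le c .
$$

Theorem 3.4 of [10] assumes bounded variables and has an additional term $u\|A\|\log(1/\|A\|)$.

## 4. Kernels

The following conditions describe a kernel that behaves like a projection of dimension $k_n$:
$$
\|K_n\|\lesssim1,\qquad\|K_n\|_\infty\lesssim k_n,\qquad\|K_n\|_{2,\infty}^2\lesssim k_n,\qquad\|K_n\mu\|_\infty\lesssim k_n/n. \tag{8}
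$$

**Proposition 4.1.** *Assume (2) and (8), that $\mu_2$ is bounded away from zero, and that $n\lesssim k_n\ll n^2$. Then, for large $n$, (3) holds and $\delta_n\lesssim\sqrt{k_n}/n$. If moreover $1+\|K_n\mu\|_\infty\ll k_n/n$ and $|EH_n^3|\gtrsim k_n^2$, then*
$$
|EW_n^3|\asymp\delta_n\asymp\sqrt{k_n}/n .
$$
*The condition on $EH_n^3$ holds whenever $K_n\ge0$ and $Y_1\ge0$.*

In the examples we keep the assumptions of the proposition on $Y_1$ and $k_n$.

### 4.1. Wavelets, splines and convolution

Suppose that $\|K_n\|_\infty\lesssim k_n$ and $\sup_x\int|K_n(x,\cdot)|\,dG\lesssim1$. Then (8) holds, the first bound by Schur's test. This covers the wavelet, spline and convolution kernels of [1, Section 4], for a design density bounded above and below. The first two are $O(k_n)$ and have rows supported on sets of measure $O(1/k_n)$. The third is a rescaling of a bounded integrable function.

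### 4.2. Other projections

Let $K_n(x,x')=\sum_{i\le k}e_i(x)e_i(x')$, where the $e_i$ are orthonormal in $L_2(G)$ and $\sum_{i\le k}e_i^2\lesssim k$. Then $k_n\asymp k$, and the first three bounds in (8) hold. They persist if $G$ is multiplied by a density bounded above and below. For the Fourier basis the Lebesgue constant gives $\|K_n\mu\|_\infty\lesssim\log k$, so the fourth bound holds if $k\gtrsim n\log n$.

No localization is required. For the Rademacher functions and $Y_r=1$ we have $K_n\mu=0$, so (8) holds. Here $EH_n^4\le3k^2$. By the Cauchy–Schwarz inequality, pairs in the same bin contribute $o(k)$ to $EH_n^2$ for all partitions whose largest bin probability tends to zero. Hence no partition satisfies the conditions of [1].

## 5. Proof of Theorem 2.1

We drop the index $n$. Constants depend only on $b$ and $\Lambda$, and $\delta\le1$ throughout.

Let $\mathcal S=\{1,\dots,n\}\times\mathcal X$, let $\nu_r$ be the law of $(r,X_r)$, and put $\nu=\sum_r\nu_r$. Given $I$, let $Z_1',\dots,Z_n'$ be an independent copy of $Z_1,\dots,Z_n$. We use four families of signed measures on $\mathcal S$:

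- $\xi_r$ is the point mass of size $Y_r$ at $(r,X_r)$;
- $\xi_r'$ is the point mass of size $Y_r'$ at $(r,X_r')$;
- $\eta_r=E(\xi_r\mid I)$;
- $\bar\xi_r=E\xi_r$.

A symbol without the index $r$ denotes the sum over $r$. Define
$$
f\bigl((r,x),(s,x')\bigr)=\frac{1_{r\ne s}K(x,x')}{n(n-1)\sigma},\qquad g=\int f(\cdot,\omega)\,d\bar\xi(\omega),
$$
so that $g(r,x)=K\mu(x)/(n\sigma)$. By (3) and (4), the norms relative to $\nu$ satisfy
$$
\|f\|_\infty,\ \|f\|_{2,\infty},\ \|f\|,\ \|g\|_\infty\le2\delta,\qquad \|f\|_2^2,\ \|g\|_2^2\le2\Lambda. \tag{9}
$$

Write $f(\zeta,\zeta')=\iint f\,d\zeta\,d\zeta'$ and $g(\zeta)=\int g\,d\zeta$. Since $f$ vanishes at equal indices, $U/\sigma=f(\xi,\xi)$ has conditional mean $f(\eta,\eta)$ and mean $f(\bar\xi,\bar\xi)$. Hence
$$
W=f(\xi-\eta,\xi+\eta)+B,\qquad B=E(W\mid I).
$$
Here $B=f(\eta-\bar\xi,\eta+\bar\xi)$ under the first standardization and $B=0$ under the second. Set
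$$
\Delta_r=2f(\xi_r-\xi_r',\xi),\qquad D_r=f(\xi_r-\xi_r',\xi+\eta),
$$
$$
S_1=\sum_r\Delta_r,\qquad\Gamma=\frac12\sum_rD_r\Delta_r,\qquad S_3=\sum_rD_r^2\Delta_r .
$$

These variables share one form. Call $(\zeta_r)$ *basic* if it is the difference of two of the four families above; then $E\zeta_r=0$. A *star with $a$ arms* is a variable
$$
\sum_r\prod_{i=1}^aL_{r,i},
$$
where each arm is either *short*, $L_{r,i}=g(\zeta_r^i)$, or *long*, $L_{r,i}=f(\zeta_r^i,\tilde\zeta^i)$, with basic $\zeta^i$ and $\tilde\zeta^i$. We have $f(\zeta_r,\xi)=g(\zeta_r)+f(\zeta_r,\xi-\bar\xi)$, and similarly with $\eta$ in place of $\xi$. Therefore $W$, $B$ and $S_1$ are linear combinations of stars with one arm, $\Gamma$ of stars with two, and $S_3$ of stars with three. The numbers of terms and the coefficients are bounded by absolute constants.

Let $N$ be the smallest even integer with $N\ge2u^2$, and let $e_N(z)=\sum_{q\le N}z^q/q!$. This polynomial is positive on $\mathbb R$ because $N$ is even. Finally put
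$$
T=u\bigl(|\Gamma-1|+\delta|S_1|+|S_3|/\delta\bigr)+|B| .
$$

The proof rests on three lemmas. The first reduces the relative error to weighted expectations of $T$, the second bounds joint cumulants, and the third uses these to bound the expectations.

**Lemma 5.1.**
$$
E\sup_{y\le u}\Bigl|\frac{P(W>y\mid I)}{\bar\Phi(y)}-1\Bigr|\lesssim\sum_{t=0}^{\lfloor u\rfloor}e^{-t^2/2}\,E\bigl[Te_N(tW)\bigr].
$$

**Lemma 5.2.** *The joint cumulant of stars $V_1,\dots,V_p$ with $m\ge2$ arms in total satisfies*
$$
|\kappa(V_1,\dots,V_p)|\le C^mm!\,\bigl\{(m\delta)^{m-2}+1_{p\ge3}\,\delta^{\lceil m/2\rceil}\bigr\}.
$$

**Lemma 5.3.** *If $c$ is small enough, $u^3\delta\le c$ and $u\rho\le1$, then for $0\le t\le u$,*
$$
E\bigl[Te_N(tW)\bigr]\lesssim(u^2\delta+\rho)\,e^{t^2/2}.
$$

### 5.1. Proof of Theorem 2.1 and Corollary 3.1

The sum in Lemma 5.1 has at most $2u$ terms, and each is $O(u^2\delta+\rho)$ by Lemma 5.3. Replacing $K$ by $-K$ treats the other tail. This proves the theorem.

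The proofs of the lemmas use only that the $Z_r$ are independent and satisfy (2), that $EW^2=1$, and that $f$ is symmetric, vanishes at equal indices and satisfies (9). For the corollary let $\mathcal X$ be a single point and $f(r,s)=a_{rs}$. Then $g=0$ and $\rho=0$, and (9) holds with $\delta=\|A\|$ and $\Lambda=1$. ∎

### 5.2. Proof of Lemma 5.1

Write $E^I$ for expectation under the regular conditional law given $I$. Interchanging $Z_r$ and $Z_r'$ preserves this law. It turns $W$ into $W-\Delta_r$ and changes the signs of $\Delta_r$ and $D_r$. Also $\sum_rE(D_r\mid Z_1,\dots,Z_n)=W-B$. So, for Lipschitz $\phi$,
$$
E^I(W-B)\phi(W)=\frac12\sum_rE^ID_r\bigl(\phi(W)-\phi(W-\Delta_r)\bigr)=E^I\Gamma\phi'(W)+\mathcal R(\phi'), \tag{10}
$$
where
$$
\mathcal R(\psi)=\frac12\sum_rE^ID_r\int_{-\Delta_r}^0\bigl(\psi(W+s)-\psi(W)\bigr)\,ds .
$$
The choice $\phi(w)=w$ and the sign changes show that
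$$
E\Gamma=1-\rho^2,\qquad ES_1=ES_3=0. \tag{11}
$$

We bound $\mathcal R$ as in [12, 13]. If $\psi$ is bounded and nondecreasing, the inner integral is at most $\Delta_r(\psi(W)-\psi(W-\Delta_r))$ in absolute value. Moreover $2|D_r|\le\delta+D_r^2/\delta$, and this majorant is invariant under the interchange. Hence
$$
|\mathcal R(\psi)|\le\tfrac12E^I\bigl[(\delta S_1+S_3/\delta)\psi(W)\bigr]. \tag{12}
$$

Now take Stein's function $\phi(w)=\Phi(w\wedge y)\bar\Phi(w\vee y)/\varphi(w)$. It satisfies $\phi'=\psi_1-\psi_2$, with
$$
\psi_1(w)=w\phi(w)+\bar\Phi(y),\qquad\psi_2(w)=1_{w>y}.
$$
Both $\psi_i$ are nondecreasing with values in $[0,1]$, and $0\le\phi\le1$ [16, Lemma 2.3]. Since $\bar\Phi(y)-P(W>y\mid I)=E^I[\phi'(W)-W\phi(W)]$, (10) and (12) yield
$$
|P(W>y\mid I)-\bar\Phi(y)|\le E^I\Bigl[\bigl(|\Gamma-1|+\delta|S_1|+|S_3|/\delta\bigr)(\psi_1+\psi_2)(W)+|B|\phi(W)\Bigr]. \tag{13}
$$

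Let $w^*=(w\vee0)\wedge u$. For all $y\le u$ and all $w$,
$$
\phi(w)\lesssim\bar\Phi(y)e^{w^{*2}/2},\qquad(\psi_1+\psi_2)(w)\lesssim u\,\bar\Phi(y)e^{w^{*2}/2}. \tag{14}
$$
For $y\le0$ this follows from $\bar\Phi(y)\ge1/2$. For $y>0$ and $w\le y$ it follows from the formula for $\phi$. For $0<y<w$, use $y\le w^*$, $\phi(w)\le\bar\Phi(y)/\varphi(y)$ and $1\lesssim(1+y)\bar\Phi(y)e^{y^2/2}$.

Finally let $t=\lfloor w^*\rfloor$. Markov's inequality for the Poisson law gives $e^z\le2e_N(z)$ for $0\le z\le N/2$. Since $tw^*\le N/2$, and either $t=0$ or $w\ge w^*>0$,
$$
e^{w^{*2}/2}\le e^{1/2}e^{tw^*-t^2/2}\le2e^{1/2}e^{-t^2/2}e_N(tw).
$$
As $e_N>0$, the right side is at most its sum over $t=0,\dots,\lfloor u\rfloor$. Insert this and (14) in (13), and divide by $\bar\Phi(y)$. The resulting bound does not depend on $y$. Taking expectations proves the lemma. ∎

### 5.3. Proof of Lemma 5.2

A star is an integral of a product of factors $f$ and $g$ against a product of random measures, which we call its *items*. They are the *centre* $\sum_r\zeta_r^1\times\dots\times\zeta_r^a$ and one *tip* $\sum_r\tilde\zeta_r^i$ for each long arm. Call each integration variable a *leg*. If $l$ of the $m$ arms are short, there are $2m-l$ legs.

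The formula of Leonov and Shiryaev [17] expresses a joint cumulant of products as a sum over the partitions of the factors that connect all the products. Each partition contributes the product of the joint cumulants of its classes. Apply it to the items evaluated at measurable sets. Both sides are values of finite signed measures on rectangles, so the formula extends to bounded integrands:
$$
\kappa(V_1,\dots,V_p)=\sum_\pi\int\prod_{\text{long arms}}f\prod_{\text{short arms}}g\ \ d\prod_{v\in\pi}\kappa_v . \tag{15}
$$
Here $\pi$ ranges over the partitions of the items that connect the stars. Each item is a sum $\alpha=\sum_r\alpha_r$, and summands with different $r$ are independent. So the cumulant measure of a class $v$ is
$$
\kappa_v=\sum_r\sum_{\tau}(-1)^{|\tau|-1}(|\tau|-1)!\prod_{A\in\tau}E\prod_{\alpha\in A}\alpha_r, \tag{16}
$$
where $\tau$ ranges over the partitions of $v$ and products denote product measures.

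We first bound $\kappa_v$. The total variations of $\xi_r,\xi_r',\eta_r,\bar\xi_r$ are at most $|Y_r|,|Y_r'|,b,b$ times probability measures that depend only on $(X_r,X_r')$ and have mean $\nu_r$. Given $(X_r,X_r')$, a product of $d$ of these four multipliers has expectation at most $d!\,b^d$, by (2). For basic families, every one-leg marginal of $E\,|\zeta_r^1|\times\dots\times|\zeta_r^d|$ is therefore at most $(2b)^dd!\,\nu_r$.

Cutting a permutation into $i$ nonempty pieces shows that, for partitions of a set of size $d$,
$$
\sum_{|\tau|=i}\ \prod_{A\in\tau}|A|!=\frac{d!}{i!}\binom{d-1}{i-1}. \tag{17}
$$
Partitions of items are particular partitions of legs. So if $v$ has $d_v$ legs, (16) and (17) show that every one-leg marginal of $|\kappa_v|$ is at most $(4b)^{d_v}d_v!\,\nu$.

Regard the classes of $\pi$ as vertices, to which the arms are attached by their legs. A vertex with one leg has $\kappa_v=0$. A long arm with both legs at one vertex also makes the term vanish, because $\kappa_v$ is carried by points with equal indices. Every remaining term is a diagram in the sense of Section 5.5. By Lemma 5.4, applied to the measures $\kappa_v/((4b)^{d_v}d_v!)$, it is at most
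$$
C^m\delta^{m-j}\prod_{v\in\pi}d_v!
$$
in absolute value. Here either $j=2$, or $3\le j\le m/2$ and there are $j$ arms no two of which share a vertex.

In the latter case these arms belong to different stars, so $p\ge3$. They occupy at least $2j-l$ vertices, so $2j\le l+|\pi|$. In both cases, therefore,
$$
(2m)^{2m-l-|\pi|}\,\delta^{m-j}\le C^m(m^2\delta)^{m-j}\le C^m\bigl\{(m^2\delta)^{m-2}+1_{p\ge3}(m^2\delta)^{\lceil m/2\rceil}\bigr\}.
$$
For $j=2$ a factor $m^4$ has been absorbed in $C^m$. By (17), the sum of $\prod_vd_v!$ over the partitions with $|\pi|=i$ is at most $4^m(2m)^{2m-l-i}$. Summing over $i\le m$ and using $m^{m+1}\le C^mm!$ proves the lemma. ∎

### 5.4. Proof of Lemma 5.3

Write $W^{[q]}$ for $q$ repetitions of the argument $W$. Let $V_1,\dots,V_i$, with $0\le i\le2$, be chosen from $B,S_1,\Gamma,S_3$ and have $a$ arms in total. If $q_0\le4$, $m_0=a+q_0\ge2$ and $0\le t\le u$, then
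$$
\sum_{q=q_0}^N|\kappa(V_1,\dots,V_i,W^{[q]})|\frac{t^q}{q!}\lesssim t^{q_0}\bigl(\delta^{m_0-2}+\delta^{m_0/2}\bigr). \tag{18}
$$
Indeed, put $m=a+q$ and note that fixed powers of $m$ are at most $C^m$. By Lemma 5.2 and multilinearity, the $q$th term is at most
$$
C^mt^{q_0}\bigl\{\delta^{m_0-2}(mt\delta)^{q-q_0}+\delta^{m_0/2}(t\sqrt\delta)^{q-q_0}\bigr\}.
$$
Since $m\le N+6\le10u^2$, we have $mt\delta\le10c$ and $t\sqrt\delta\le\sqrt c$. For small $c$ these bounds decrease geometrically, which gives (18). In particular
$$
\Psi^*(t):=\sum_{q=2}^N|\kappa(W^{[q]})|\frac{t^q}{q!}\le\frac{t^2}2+Ct^3\delta\le\frac{t^2}2+C. \tag{19}
$$

For a variable $V$ with all moments and $i=1,2$, consider the formal power series
$$
b_i(z)=\sum_{q\ge0}\kappa(V^{[i]},W^{[q]})\frac{z^q}{q!}.
$$
Let $\beta_i(V)$ be the sum of the absolute values of its terms of degree at most $N$, at $z=u$. Differentiating the moment–cumulant identity for $(V,W)$ twice in the first variable gives, as formal series,
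$$
\sum_qEV^2W^q\frac{z^q}{q!}=\bigl(b_2(z)+b_1(z)^2\bigr)\exp\Bigl(\sum_{q\ge2}\kappa(W^{[q]})\frac{z^q}{q!}\Bigr).
$$
Coefficients of degree at most $N$ on the left involve only coefficients of degree at most $N$ on the right. Majorizing these gives $EV^2e_N(tW)\le(\beta_2+\beta_1^2)e^{\Psi^*(t)}$, and likewise $Ee_N(tW)\le e^{\Psi^*(t)}$. Because $e_N>0$, the Cauchy–Schwarz inequality and (19) yield
$$
E|V|e_N(tW)\lesssim\bigl(\beta_1(V)+\beta_2(V)^{1/2}\bigr)e^{t^2/2}. \tag{20}
$$

We apply this to four centred variables. By (11) and (18), with $q_0=1$ for $\beta_1$ and $q_0=0$ for $\beta_2$,
$$
\beta_1(S_1)\lesssim u,\quad\beta_2(S_1)\lesssim1,\quad\beta_1(\Gamma-E\Gamma)\lesssim u\delta,\quad\beta_2(\Gamma-E\Gamma)\lesssim\delta^2,\quad\beta_1(S_3)\lesssim u\delta^2 .
$$
In $\beta_2(S_3)$ the terms $q=0$ and $q=1$ are $O(\delta^4)$ and $O(u\delta^4)$, by Lemma 5.2 with $(p,m)=(2,6)$ and $(3,7)$. The rest is $O(u^2\delta^4)$ by (18) with $q_0=2$. So $\beta_2(S_3)\lesssim u^2\delta^4$.

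For $B$ we have $\kappa(B,W)=\rho^2$ and $\kappa(B,B,W)=EB^3$. Lemma 5.2 with $m=4$ gives
$$
EB^4\le3\rho^4+C\delta^2, \tag{21}
$$
whence $|EB^3|\le\rho(EB^4)^{1/2}\lesssim\rho^3+\rho\delta$. Using (18) with $q_0=2$, and $u\rho\le1$,
$$
\beta_1(B)\lesssim u\rho^2+u^2\delta\le\rho+u^2\delta,\qquad
\beta_2(B)\lesssim\rho^2+u(\rho^3+\rho\delta)+u^2\delta^2\lesssim\rho^2+u^2\delta^2 .
$$
The lemma follows from (20) and $u|E\Gamma-1|=u\rho^2\le\rho$. ∎

### 5.5. An auxiliary lemma on graph integrals

A *diagram* consists of vertices and $m$ arms. A long arm has legs at two different vertices, and a short arm has one leg. Two arms are *adjacent* if they share a vertex. We require that every vertex have at least two legs and that the adjacency graph $\mathcal L$ of the arms be connected.

Each leg carries a variable in $\mathcal S$. Each vertex $v$ carries a signed measure $\lambda_v$ for its variables, and all one-leg marginals of $|\lambda_v|$ are at most $\nu$. Let $J$ be the integral against $\prod_v\lambda_v$ of the product of one factor $f$ per long arm and one factor $g$ per short arm.

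**Lemma 5.4.** *There is an integer $j\ge2$ with $|J|\le C^m\delta^{m-j}$ such that either $j=2$, or $j\le m/2$ and there are $j$ pairwise nonadjacent arms.*

*Proof.* Treat the variables at $v$ as one variable with measure $|\lambda_v|$, and absorb the sign of $\lambda_v$ in one arm at $v$. The arms still satisfy (9) on these spaces. For the operator norm this holds because composition with a coordinate map is a contraction from $L_2(\nu)$ to $L_2(|\lambda_v|)$. For the other norms it is immediate.

Order the arms in any way. Multiply them together one at a time, and integrate out each vertex as soon as all its arms have been used. We follow the $L_2$-norm of the partial result, as a function of the vertices that have been met and not yet integrated out. This norm starts at $1$ and ends at $|J|$.

Each leg is exactly one of first, middle or last at its vertex. A first leg introduces a variable, and a last leg integrates one out. Freezing all other variables shows that one step multiplies the norm by at most the following factor.

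| Legs of the arm | Factor |
|---|---|
| middle, middle | $\lVert f\rVert_\infty$ |
| middle, and first or last | $\lVert f\rVert_{2,\infty}$ |
| first, last | $\lVert f\rVert$ |
| both first, or both last | $\lVert f\rVert_2$ |
| one leg, middle | $\lVert g\rVert_\infty$ |
| one leg, first or last | $\lVert g\rVert_2$ |

Thus an arm that is adjacent both to an earlier and to a later arm costs at most $2\delta$. Any other arm costs at most a constant. It remains to find an order with at most $j$ arms of the second kind.

If $\mathcal L$ has no cut point, let $j=2$ and choose any two arms $a_1,a_2$. Otherwise let $j\ge2$ be the number of end-blocks of $\mathcal L$, that is, of blocks containing exactly one cut point. Choose in the $i$th end-block an arm $a_i$ that is not a cut point.

Add two adjacent points $\mathsf s,\mathsf t$ to $\mathcal L$. Join $\mathsf s$ to $a_1$, and $\mathsf t$ to $a_2,\dots,a_j$. After deleting any arm, every component of the rest of $\mathcal L$ contains some $a_i$. Deleting $\mathsf s$ or $\mathsf t$ also leaves the enlarged graph connected, so this graph is 2-connected.

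By the theorem of Lempel, Even and Cederbaum [18], the points of a 2-connected graph with an edge $\mathsf{st}$ can be ordered from $\mathsf s$ to $\mathsf t$ so that every other point has an earlier and a later neighbour. In the induced order of the arms, only $a_1,\dots,a_j$ can be of the second kind. This proves the bound on $J$.

Now let $j\ge3$. The $a_i$ are pairwise nonadjacent, since adjacent arms lie in a common block and each $a_i$ lies in only one block. The arms at a vertex form a clique, so every arm lies in at most two blocks. If two end-blocks met, their common arm would be the only cut point of both and would lie in no third block. They would then exhaust $\mathcal L$, contrary to $j\ge3$. Hence the end-blocks are disjoint. Each has at least two arms, so $2j\le m$. ∎

## 6. Proofs for Section 2

*Proof of Theorem 2.2.* Sufficiency follows from Theorem 2.1. For necessity, suppose that $\mathcal E_n(u_n)\to0$ in probability, and let $B_n=E(W_n\mid I_n)$.

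Clipping $W_n$ to $[-a,a]$ changes it by at most $1/a$ in $L_1$, and the conditional mean of the clipped variable tends to zero in probability. Hence $B_n\to0$ in probability. By (21) the fourth moments of $B_n$ are bounded, so $\rho_n\to0$.

Suppose that $u_n\rho_n\ge\varepsilon>0$ along a subsequence. By monotonicity of $\mathcal E_n$ we may take $u_n=\varepsilon/\rho_n\to\infty$. The variable $(W_n-B_n)/\sqrt{1-\rho_n^2}$ is the second standardization, and eventually its parameters are at most $2\Lambda$ and $2\delta_n$. Apply Theorem 2.1 to it at $2u_n$. Since $B_n=O_P(\rho_n)$, we obtain
$$
P(W_n>u_n\mid I_n)=\bar\Phi(y_n)(1+o_P(1)),\qquad y_n=\frac{u_n-B_n}{\sqrt{1-\rho_n^2}} .
$$
From $\bar\Phi(y)\sim\varphi(y)/y$ it follows that
$$
\log\frac{P(W_n>u_n\mid I_n)}{\bar\Phi(u_n)}=\frac{u_n^2-y_n^2}2+o_P(1)=u_nB_n-\frac{\varepsilon^2}2+o_P(1).
$$
So $u_nB_n\to\varepsilon^2/2$ in probability. This is impossible for variables with mean zero and bounded variance. ∎

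*Proof of Theorem 2.3.* The first inequality is Jensen's. Let $\gamma$ be the supremum in the statement. Put $L=(c/\delta)^{1/3}$, assume $1\le u\le L/10$, and let $t=u/2$. Use the notation of Section 5 with constant labels and with $L$ in place of $u$, so that $2L^2\le N<2L^2+2$.

Let $\Psi(z)=\sum_{q=2}^N\kappa(W^{[q]})z^q/q!$. By (18) and (19),
$$
\Psi(t)-t^2/2=t^3EW^3/6+O(t^4\delta^2),\qquad|\Psi(t)-t^2/2|\lesssim1. \tag{22}
$$
The Taylor coefficients $c_q$ of $e^\Psi$ equal $EW^q/q!$ for $q\le N$, and $\sum_q|c_q|L^q\lesssim e^{L^2/2}$ by (19). Since $t\le L/20$,
$$
|Ee_N(tW)-e^{\Psi(t)}|\lesssim20^{-N}e^{L^2/2}.
$$
By Stirling's formula we also have
$$
E(W/L)^N\lesssim N!\,L^{-2N}e^{L^2/2}\lesssim L(2/e)^{2L^2}e^{L^2/2}\lesssim e^{-L^2/10}.
$$

Let $\bar W$ be $W$ clipped to $[-L,L]$. If $|W|\le L$, then $|e^{t\bar W}-e_N(tW)|\le20^{-N}e^{L^2}$. Otherwise both $e^{t\bar W}$ and $e_N(tW)$ lie between $0$ and $e^{L^2/20}(W/L)^N$. Therefore
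$$
Ee^{t\bar W}=e^{\Psi(t)}+O(e^{-L^2/20})=e^{\Psi(t)}+O(\delta).
$$
The same argument applies to a standard normal variable, with $\Psi(z)=z^2/2$. Subtracting and integrating by parts gives
$$
e^{\Psi(t)}-e^{t^2/2}=\int_{-L}^Lte^{ty}\bigl(P(W>y)-\bar\Phi(y)\bigr)\,dy+O(\delta).
$$

The integral over $[0,u]$ is at most $\gamma e^{t^2/2}$ in absolute value. By Theorem 2.1 the integral over $[-L,0]$ is $O(\delta)$, and that over $[u,L]$ is bounded by a multiple of
$$
\delta\int_u^\infty uy^2e^{-y(y-u)/2}\,dy\lesssim u^2\delta .
$$
Dividing by $e^{t^2/2}$ gives $|e^{\Psi(t)-t^2/2}-1|\le\gamma+C\delta$. By (22),
$$
u^3|EW^3|\lesssim\gamma+\delta+u^4\delta^2\lesssim\gamma+u\delta .\qquad∎
$$

*Proof of Theorem 2.4.* The norms $\|h_n\|$ are bounded, so (6) gives $\operatorname{var}U_n\sim2k_n/n^2$.

(i) Choose $\varepsilon_n\to0$ so slowly that (7) holds with $\varepsilon=\varepsilon_n$. Define $\tilde h_n(z,z')=h_n(z,z')$ if
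$$
h_n^2(z,z')\le\varepsilon_nn^2k_n\qquad\text{and}\qquad\|h_n(z,\cdot)\|_2^2\vee\|h_n(z',\cdot)\|_2^2\le\varepsilon_nnk_n,
$$
and $\tilde h_n(z,z')=0$ otherwise. Then $\|h_n-\tilde h_n\|_2^2\ll k_n$ by (7). The centred kernel satisfies
$$
\|\tilde h_n^\circ\|_\infty\le4n\sqrt{\varepsilon_nk_n},\qquad
\|\tilde h_n^\circ\|_{2,\infty}\le2\sqrt{\varepsilon_nnk_n},\qquad
\|\tilde h_n^\circ\|\le\|h_n\|+\|h_n-\tilde h_n\|_2\ll\sqrt{k_n}.
$$
Let $\tilde W_n$ be the standardized version of $U(\tilde h_n^\circ)$. By (6), $E(W_n-\tilde W_n)^2\to0$. Hence the two values of $\rho_n$ differ by $o(1)$, and the bounded Lipschitz distance between the two conditional laws tends to zero in mean.

Regard $\tilde W_n$ as a statistic with covariates $Z_r$ and responses $1$. It satisfies (2) and (3) with $b=\Lambda=1$, and its parameter $\delta_n$ tends to zero by the last display. Theorem 2.2 with $u_n=1$ gives the equivalence, because weak convergence to the normal law is the same as convergence in Kolmogorov distance. The last assertion follows from Lemma 2.1.

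(ii) Let $p_{n,m}$ be the bin probabilities, $p_n$ their maximum, and $F_n$ the event that $X_1$ and $X_2$ share a bin. Three of the hypotheses in [1] state that, for some $q>2$,
$$
EH_n^21_{F_n}\sim k_n,\qquad\liminf n\min_mp_{n,m}>0,\qquad a_n:=\Bigl(\frac{p_n}n\Bigr)^{q/2-1}\frac{E|H_n|^q1_{F_n}}{k_n^{q/2}}\to0 .
$$
The second shows that there are $O(n)=o(k_n)$ bins, and that $n^{-2}\lesssim p_n/n$. So, for fixed $\varepsilon$, Markov's inequality bounds the contribution of $F_n$ to the first term of (7) by $O(a_nk_n)$. The complement of $F_n$ contributes $o(k_n)$.

Let $R_n'=E(H_n^21_{F_n}\mid Z_1)$. Hölder's inequality gives $E(R_n')^{q/2}\le p_n^{q/2-1}E|H_n|^q1_{F_n}$. Consequently
$$
ER_n1\{R_n>\varepsilon nk_n\}\le2ER_n'1\{R_n'>\varepsilon nk_n/2\}+2E(R_n-R_n')=O(a_nk_n)+o(k_n).
$$
This proves (7). The two other partition conditions of [1] are not needed. ∎

## 7. Appendix: proof for Section 4

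*Proof of Proposition 4.1.* By (6), $\sigma_n^2\asymp k_n/n^2$ for large $n$. Since $\mu_2$ is bounded below, $\|K_n\|_2^2\lesssim k_n$. Also $n\|K_n\mu\|_2^2\lesssim n\lesssim k_n$, so (3) holds. By (8) the numerator in (4) is $O(k_n)$, whence $\delta_n\lesssim\sqrt{k_n}/n$.

Write $H_{rs}=h_n(Z_r,Z_s)$ and $\lambda=1+\|K_n\mu\|_\infty$. The third cumulant of $\sum_{r<s}H_{rs}$ is a sum of joint cumulants over connected triples of pairs. We have $EH_{12}=O(1)$ and $EH_{12}H_{13}=O(1)$. So each joint cumulant differs from the corresponding moment by $O(k_n)$ if a pair is repeated, and by $O(1)$ otherwise.

There are $O(n^3)$ triples on three indices, with moments
$$
|EH_{12}^2H_{13}|\lesssim\lambda k_n,\qquad|EH_{12}H_{23}H_{31}|\le\|h_n\|\,\|h_n\|_2^2\lesssim k_n .
$$
There are $O(n^4)$ connected triples on four indices, with moments
$$
|EH_{12}H_{13}H_{14}|\lesssim\lambda\|K_n\mu\|_2^2\lesssim\lambda,\qquad|EH_{12}H_{23}H_{34}|\le\|h_n\|^3\lesssim1 .
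$$
The third cumulant is therefore $\binom n2EH_n^3+O(\lambda n^3k_n)$. Under the additional hypotheses its absolute value is at least a multiple of $n^2k_n^2$. The variance of $\sum_{r<s}H_{rs}$ is of order $n^2k_n$, so $|EW_n^3|\gtrsim\sqrt{k_n}/n$. Conversely $|EW_n^3|\lesssim\delta_n$ by Lemma 5.2.

Finally, if $H_n\ge0$, then $k_n^2=(EH_n^2)^2\le EH_n\,EH_n^3\lesssim EH_n^3$. ∎
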